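\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp bounds on quantum advantage over Wiener architectures for reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far an arbitrary quantum reservoir driven by a coherent field can outperform a quantum Wiener architecture (qWiener), that is, linear optics, homodyne detection and a classical readout. The reservoir may have any size, depth and nonlinearity. Its advantage is the factor by which qWiener must raise the input power to match its error. If the input contains white Gaussian noise of variance $\tau^2$ in shot-noise units, the largest advantage over all tasks is exactly $1+\sqrt{1+\tau^{-2}}$, for every memory length. For general inputs we match errors up to a fixed relative tolerance and an additive $\varepsilon$. With a memory of $d$ time steps, the largest advantage is then $\Theta(\log(d/\varepsilon))$ for independent inputs and $\Theta(\sqrt{d\log(1/\varepsilon)}+\log(1/\varepsilon))$ for arbitrary inputs. A delay line, a beam splitter and photon counters gain a factor of order $\sqrt d$ over every device without quantum memory. The same square-root law holds for reservoirs whose inputs are injected as qubits.
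\end{abstract}

\maketitle

\section{Introduction}
In reservoir computing (RC) \cite{jaeger,maass}, a fixed dynamical system turns an input sequence into features, and a trained readout turns these into predictions. Quantum reservoir computing (QRC) \cite{fujii,nokkala} uses a quantum system for the first step. Its features have to be measured, so its accuracy is limited by the number of photons or shots that carry the input \cite{mujal,hu}.

Benavoli and Binder \cite{bb} studied the \textit{quantum Wiener architecture (qWiener)}. Here the input is the amplitude of a field that drives quantum linear networks, the outputs are monitored by homodyne detection, and a classical nonlinearity follows. They showed that it inherits the universality of the classical Wiener architecture \cite{boyd}. They left open what a quantum architecture can gain over the classical one, and suggested deep architectures that are measured only at the end.

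Universality cannot decide this question, since both sides have it. A comparison at finite input power faces two difficulties:
\begin{itemize}
\item A deep nonlinear reservoir can measure many time steps jointly. A bound has to cover all such measurements and all target functions.
\item The obvious emulation measures the field and prepares it again. For a memory of $d$ steps, this needs about $d$ times more power to retain a constant fidelity.
\end{itemize}
We answer the question with input power as the resource. The results are the following.
\begin{itemize}
\item For inputs with a white Gaussian component of variance $\tau^2$, qWiener with $1+\sqrt{1+\tau^{-2}}$ times the power reproduces the mean features of any quantum reservoir exactly, with no more noise. The factor is optimal, and it tends to $2$ for large $\tau$ (Theorem \ref{th:smooth}).
\item For independent inputs the largest advantage is of order $\log d$ (Theorem \ref{th:ind}). For arbitrary inputs it is of order $\sqrt d$ (Theorem \ref{th:all}). Both results have matching dependence on the additive error, and neither assumes a bound on the signal energy.
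\item A passive network with photon counters gains order $\sqrt d$ over every device that measures the inputs one at a time (Theorem \ref{th:memory}). Up to a constant, further layers cannot enlarge this worst-case advantage.
\item The square-root law extends to every finite-dimensional input encoding, including the qubit injection of \cite{fujii} (Theorem \ref{th:qudit}).
\end{itemize}
These bounds concern information. We do not bound the cost of training or evaluating the classical readout.

\section{Background and preliminaries}
This section fixes the model and expresses the error of the best quantum reservoir through a kernel. All proofs are in Appendix \ref{app:proofs}.

\subsection{Tasks, reservoirs and input power}
We consider $d$ time bins and an input $u\in\R^d$ that is constant on each bin. As in \cite{bb}, the input displaces one quadrature of a field with vacuum noise. We use units in which a vacuum quadrature has variance one. The field is then in the coherent state $\ket u$ of amplitude $u/2$. Its mean photon number is $|u|^2/4$, and
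\begin{equation}\label{eq:overlap}
\langle u|v\rangle=e^{-|u-v|^2/8}.
\end{equation}
Throughout, $Z$ and $Z'$ are independent standard Gaussian vectors in $\R^d$, and $\iota$ is the imaginary unit.

A \textit{task} is an input law $\mu$ on $\R^d$ together with a real target $f\in L^2(\mu)$. Forecasting is included by taking $f$ to be the conditional mean of the future value.

\begin{definition}
A quantum reservoir is a positive operator-valued measure (POVM) on the $d$ bins, with real outcome $o$. The optimal quantum error of a task is
\[
R_Q=\inf\E\,(o-f(u))^2,
\]
where $u\sim\mu$, the state is $\ket u$, and the infimum is over all POVMs.
\end{definition}
Every device that sees the input only through the field defines such a POVM. This includes nonlinear layers, entangled ancillas, feedback and any classical readout.

A \textit{gain} $g>0$ replaces $\ket u$ by $\ket{\sqrt g\,u}$. For integer $g$, beam splitters convert this state into $g$ copies of $\ket u$ and back, so gain and number of shots are the same resource. Homodyne detection at gain $g$ gives, after rescaling,
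\begin{equation}
Y=u+Z/\sqrt g .
\end{equation}
We define
\begin{equation}
R_W(g)=\inf_w\E\,(w(Y)-f(u))^2 ,
\end{equation}
where $w$ ranges over measurable readouts. This is the error of the best classical Wiener architecture whose input carries shot noise.

\begin{proposition}\label{prop:linear}
Consider qWiener architectures at total gain $g$ with any number of passive or active linear layers, Gaussian initial states and ancillas, and linear filtering of the homodyne records. The infimum of their errors is $R_W(g)$. It is approached by direct homodyne detection and a squared-exponential kernel readout.
\end{proposition}
Linear depth therefore gives no advantage. The next definition measures what the remaining quantum resources can give.

\begin{definition}
Let $0<\varepsilon\le1/100$ and $0<\delta\le1$. The advantage $\Gamma_{\rm all}(d,\varepsilon,\delta)$ is the infimum of the gains $g$ such that
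\begin{equation}\label{eq:match}
R_W(g)\le(1+\delta)R_Q+\varepsilon
\end{equation}
for all tasks on $\R^d$ with $|f|\le1$. The advantage $\Gamma_{\rm ind}(d,\varepsilon,\delta)$ is defined in the same way, with $\mu$ restricted to product measures.
\end{definition}
We keep these ranges of $\varepsilon$ and $\delta$ throughout and write $\Lambda=\log(1/\varepsilon)$.

\begin{remark}
The comparison favours the quantum side. In $R_Q$ the measurement may be chosen afresh for each target and output time, without back-action from earlier outputs. In $R_W$ a single record, acquired online, serves all targets and times.
\end{remark}

\subsection{A kernel formula for the best quantum reservoir}
Let $p_i>0$ be the nonzero eigenvalues of the kernel \eqref{eq:overlap} on $L^2(\mu)$, with real orthonormal eigenfunctions $\phi_i$. Put $f_{ij}=\int f\phi_i\phi_j\,d\mu$ and
\begin{align}
\cC(f)&=\sum_{i,j}\frac{2p_ip_j}{p_i+p_j}\,f_{ij}^2,\\
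\cB(f)&=\sum_{i,j}\sqrt{p_ip_j}\,f_{ij}^2 .
\end{align}
The first identity below is Personick's formula \cite{personick} in the eigenbasis of the kernel.

\begin{lemma}\label{lem:kernel}
We have $R_Q=\|f\|^2-\cC(f)$ and
\begin{equation}\label{eq:sandwich}
\cC(f)\le\cB(f)\le\|f\|\sqrt{\cC(f)} .
\end{equation}
Moreover, $\cB(f)=\langle f,Kf\rangle$ for an operator $0\le K\le I$ with $K1=1$. For a product measure, $K$ is the tensor product of the operators of the factors.
\end{lemma}
For a centred target of unit norm, $\cC(f)$ is the largest capacity, in the sense of \cite{dambre}, that a quantum reservoir can have in one run. For Gaussian inputs it is diagonal in the Wiener--Hermite expansion.

\begin{lemma}\label{lem:chaos}
Let $\mu=N(c,\tau^2I_d)$. Put $\nu=\sqrt{1+\tau^2}$, $r=\tau/\nu$ and $\kappa=(\nu-1)/(\nu+1)$. If $f_k$ is the component of $f$ of Hermite degree $k$, then
\[
\cB(f)=\sum_k r^k\|f_k\|^2,\qquad \cC(f)=\sum_k\lambda_k\|f_k\|^2,
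\]
where
\begin{equation}\label{eq:lambda}
\lambda_k=r^k\int_{-\infty}^{\infty}\frac{\cos^k(t\log\kappa)}{\cosh(\pi t)}\,dt .
\end{equation}
\end{lemma}
The formula for $\cC$ can also be derived from the decomposition of the quantum Fisher information in \cite{grzywa}. We include a direct proof.

For the same input law, each coordinate of $u$ has correlation $r_g$ with the corresponding coordinate of $Y$, where
\begin{equation}\label{eq:rg}
r_g^2=\frac{g\tau^2}{1+g\tau^2}.
\end{equation}
Conditional expectation in either direction multiplies normalised Hermite polynomials of degree $k$ by $r_g^k$ \cite{janson}. Hence
\begin{equation}\label{eq:RW}
R_W(g)=\|f\|^2-\sum_k r_g^{2k}\|f_k\|^2 .
\end{equation}

\section{Main results}
We treat three classes of inputs in turn. We then show that the largest advantage comes from quantum memory, and extend the upper bound to other encodings.

\subsection{Inputs with a Gaussian component}
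We call $\mu$ \textit{$\tau$-smooth} if it is the convolution of some probability measure with $N(0,\tau^2I_d)$. Examples are any time series with added white Gaussian noise, and any stationary Gaussian sequence whose spectral density is bounded away from zero.

\begin{theorem}\label{th:smooth}
Let $\tau>0$ and
\begin{equation}
g_\tau=1+\sqrt{1+\tau^{-2}} .
\end{equation}
\begin{enumerate}
\item Let $g\ge g_\tau$. For every quantum reservoir with a bounded output vector $\mathbf o$, there is a vector of readouts $\mathbf w$ such that
\begin{align}
\E[\mathbf w(Y)\mid u]&=\E[\mathbf o\mid u]\quad\text{for all }u\in\R^d,\label{eq:same}\\
\E\,\mathbf w(Y)\mathbf w(Y)^\top&\preceq\E\,\mathbf o\mathbf o^\top\label{eq:less}
\end{align}
for every $\tau$-smooth $\mu$. Consequently $R_W(g)\le R_Q$ for every $d$, every $\tau$-smooth $\mu$ and every $f\in L^2(\mu)$.
\item Let $g<g_\tau$. For i.i.d.\ $N(0,\tau^2)$ inputs there is a polynomial target with $R_W(g)>R_Q$. A squeezer followed by a photon counter has error below $R_W(g)$.
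\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:same}, the two architectures have the same mean features, and so induce the same kernel. The entries of $\mathbf o$ may be outputs at different times of one run. The readouts constructed in the proof are then causal: each depends only on the bins on which the corresponding mean feature depends.
\end{remark}

\subsection{Independent inputs}
The parity, NARMA10 and delay benchmarks in \cite{bb} use independent binary or uniform inputs. These are not $\tau$-smooth, but independence alone keeps the advantage logarithmic.

\begin{theorem}\label{th:ind}
For every $d\ge1$,
\begin{equation}
\frac1{32}\log\frac d\varepsilon\le\Gamma_{\rm ind}(d,\varepsilon,\delta)\le\frac{32}{\delta^2}\log\frac{4d}\varepsilon .
\end{equation}
The lower bound is attained by a photon counter on i.i.d.\ binary inputs.
\end{theorem}
The proof reveals each input to the quantum reservoir up to a small fixed error. The remaining uncertainty in $u$ can still have length of order $\sqrt d$. Nevertheless, no joint measurement removes more than a small fraction of the remaining variance of any target.

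\subsection{Arbitrary inputs}
We now make no assumption on $\mu$. The mean output of a reservoir with $|o|\le1$ has the form
\begin{equation}\label{eq:F}
F(u)=\bra uO\ket u,\qquad O=O^\dagger,\quad\|O\|\le1 .
\end{equation}
The key fact is a constraint on its Volterra kernels. We write $\|T\|_2$ for the Euclidean norm of the entries of a tensor $T$.

\begin{lemma}\label{lem:volterra}
The function $F$ extends to an entire function on $\mathbb C^d$. At every $u\in\R^d$ it has an expansion $F(u+h)=\sum_kT_k(h,\dots,h)$ with real symmetric tensors that satisfy
\begin{align}
|T_k(h_1,\dots,h_k)|&\le\frac{2^{k/2}}{\sqrt{k!}}\,|h_1|\cdots|h_k|,\label{eq:inj}\\
\|T_k\|_2&\le\frac{2^{k/2}}{\sqrt{k!}}\,d^{k/4}\label{eq:HS}
\end{align}
for all $h_j\in\mathbb C^d$. In addition, $\|T_1\|_2\le1$.
\end{lemma}
The bound \eqref{eq:inj} alone would allow a factor $d^{(k-1)/2}$ in \eqref{eq:HS}. The smaller exponent arises because each index belongs either to the bra or to the ket in \eqref{eq:F}, and $O$ is a contraction between the two.

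We undo the Gaussian noise with the readout
\begin{equation}\label{eq:w}
w(y)=\E\,F(y+\iota Z'/\sqrt g),\qquad g>4 .
\end{equation}
This is a standard unbiased estimator \cite{stefanski}. Lemma \ref{lem:volterra} shows that it is accurate even when $g\ll d$, where $\ket Y$ is almost orthogonal to $\ket u$.

\begin{proposition}\label{prop:emul}
The following statements hold for every $u\in\R^d$.
\begin{enumerate}
\item If $g\ge5\sqrt d$, then $w(Y)$ has mean $F(u)$ and variance at most $1/g+7d/g^2$.
\item If $\zeta\ge1$, $0<\theta\le1$ and $g\ge128\,\theta^{-2}\sqrt{\zeta(2d+\zeta)}$, then
\[
\Pr\big(|w(Y)-F(u)|>\theta\big)\le e^{-\zeta/2}.
\]
\end{enumerate}
\end{proposition}
Applying the second statement to the distribution function of $o$ gives the upper bound in the next theorem.

\begin{theorem}\label{th:all}
There is an absolute constant $C_0$ such that, for every $d\ge1$,
\begin{equation}
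\frac{\sqrt{d\Lambda}+\Lambda}{48}\le\Gamma_{\rm all}(d,\varepsilon,\delta)\le\frac{C_0}{\delta^2}\big(\sqrt{d\Lambda}+\Lambda\big).
\end{equation}
More strongly, let $g$ be at least the right-hand side. Then every reservoir with $|o|\le1$ admits a readout $w$ such that
\begin{equation}\label{eq:pointwise}
\E[(w(Y)-c)^2\mid u]\le(1+\delta)\,\E[(o-c)^2\mid u]+\varepsilon
\end{equation}
for all $u\in\R^d$ and all $c\in[-1,1]$.
\end{theorem}

\begin{remark}
For a reservoir with fading memory, $d$ is its memory length, however long it has been running. Suppose that erasing all inputs older than $d$ bins changes the law of $o$ by at most $\eta$ in total variation. The modified device is a POVM on $d$ bins, and its mean squared error differs by at most $4\eta$. Thus \eqref{eq:pointwise} holds for the original device with $\varepsilon+8\eta$ in place of $\varepsilon$.
\end{remark}

In practice, a feature \eqref{eq:F} is often estimated by averaging $N$ runs, which guarantees variance at most $1/N$. For $N\gg d$, qWiener gives this guarantee at almost the same cost.

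\begin{corollary}\label{co:shots}
At gain $N+5\sqrt{dN}$, with $N\ge1$, every feature \eqref{eq:F} has an unbiased qWiener estimate of variance at most $1/N$.
\end{corollary}

\subsection{Quantum memory and other encodings}
The lower bounds so far compare photon counting with homodyne detection. We now allow the competitor any detector. Adapting the term of \cite{gyurik}, we call a device \textit{measure-first} if it measures the bins one after another and keeps only classical data between them. Each bin may be measured by an arbitrary POVM chosen from the earlier outcomes.

Let $d$ be even, and let $s,x_1,\dots,x_{d/2}$ be independent uniform signs. For a total mean photon number $n$, put $b=2\sqrt{n/d}$ and
\begin{equation}\label{eq:pairs}
u_{2j-1}=b\,x_j,\qquad u_{2j}=s\,b\,x_j .
\end{equation}
The target is $s$, which is the parity of the last two input signs.

\begin{theorem}\label{th:memory}
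On the task \eqref{eq:pairs}, a one-bin delay, a balanced beam splitter and two photon counters have error $e^{-n}$. Every measure-first device at gain $g$ has error at least $1-16g^2n^2/d$.
\end{theorem}
For fixed $n$, a measure-first device thus needs gain of order $\sqrt d$ to reach error $1/2$. At equal power and $n=\sqrt d/6$, its error exceeds $1/2$, while the quantum error is $e^{-\sqrt d/6}$. The mechanism is that of Tsang's bound for weak-light interferometry \cite{tsang}, applied to time bins.

Finally, let each input be injected as a state $\sigma_i=\sigma(u_i)$ on $\mathbb C^q$, with $q\ge2$. A quantum reservoir is now a POVM applied to $\sigma_1\otimes\dots\otimes\sigma_d$. A measure-first device with $M$ shots receives $\sigma_i^{\otimes M}$ in bin $i$ and may measure these $M$ copies jointly. Put $q_*=q$ if the encoding is pure, and $q_*=q^2$ otherwise.

\begin{theorem}\label{th:qudit}
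For each $M\ge96\,q_*\sqrt d$, one fixed measurement, repeated in every bin, gives an unbiased estimate of $\Tr(O\,\sigma_1\otimes\dots\otimes\sigma_d)$ for every Hermitian $O$ with $\|O\|\le1$. Its variance is at most $48\,q_*\sqrt d/M$.

There is an absolute constant $C_1$ such that, with $M\ge C_1\delta^{-2}q_*\sqrt d\,\Lambda$ shots, a measure-first device matches every quantum reservoir with $|o|\le1$ in the sense of \eqref{eq:pointwise}.

Conversely, for even $d$ and $0<n\le d/2$ there are a pure qubit encoding and a task on which a reservoir with one qubit of quantum memory has error at most $e^{-n/2}$, while every measure-first device with $M$ shots has error at least $1-16M^2n^2/d$.
\end{theorem}

\section{Connection to previous work}
The universality results in \cite{nokkala,bb} do not compare architectures at a given input power. The finite-shot analyses in \cite{mujal,hu,li} evaluate a given reservoir or measurement protocol. Our bounds optimise over all reservoirs and tasks.

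The closest work on Gaussian inputs is by Grzywa, Dolata and Bartkiewicz \cite{grzywa}. They compare Gaussian and optimal measurements near a Gaussian state, order by order in the Hermite expansion. Gandar and Rubio \cite{gandar} study Bayesian estimation with Gaussian states. The new content of Theorem \ref{th:smooth} is the optimal exchange rate between quantum processing and power, and an exact emulation that holds for all $\tau$-smooth laws at once.

The form $\cB$ is associated with the pretty good measurement. That measurement is Gaussian for Gaussian ensembles \cite{holevo,mlmw}, and its mean squared error is within a factor two of the optimum \cite{mlw}. Gupta \textit{et al.} \cite{gupta} prove a related guarantee for local measurements on Boolean functions of quantum sequences. The tensorisation step in Theorem \ref{th:ind} is the usual one for maximal correlation \cite{witsenhausen,beigi}.

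The benefit of photon counting for weak random displacements is known \cite{ng}, as is the benefit of nonlocal measurements for weak light \cite{tsang}. Our lower bounds in Theorems \ref{th:ind}--\ref{th:qudit} use these ideas and the second-moment method \cite{ingster}. The main contribution is the converse: no reservoir and no task can do better than these examples, up to constants. For general smooth functionals of a Gaussian mean, the estimators of \cite{kz} work in the regime $g\gg d$. Lemma \ref{lem:volterra} is what permits $g$ of order $\sqrt d$.

Theorem \ref{th:qudit} uses Hayashi's measurement \cite{hayashi} in each bin, with the unbiased estimator employed in \cite{grier}. Mixed states are handled by random purification \cite{twz,pstw}. The general guarantee for local classical shadows grows exponentially with the number of sites on which $O$ acts \cite{hkp}. For product states and joint measurements of the copies of each site, we obtain $\sqrt d$.

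Exponential advantages in the number of signal queries are known in quantum sensing \cite{cotler,kannan}. There the sensor chooses a nonclassical probe, and a new random signal is drawn at each query. Here the encoding is fixed, and more power means a stronger copy of the same input, so the results are consistent.

\section{Numerical illustration}
Table \ref{tab:1} evaluates \eqref{eq:lambda} and \eqref{eq:RW} for $\tau=1$, which is a quarter of a photon per bin. No simulation is involved. At equal power, qWiener is optimal for linear targets, and the best quantum reservoir has about seven times its capacity at degree eight. At gain $g_\tau=1+\sqrt2$, qWiener is ahead at every degree.

\begin{table}[h]
\begin{tabular}{|c||c|c|c|}
\hline
degree & qWiener, $g=1$ & best quantum & qWiener, $g=g_\tau$\\
\hline
1 & 0.500 & 0.500 & 0.707\\
2 & 0.250 & 0.333 & 0.500\\
4 & 0.063 & 0.137 & 0.250\\
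8 & 0.004 & 0.027 & 0.063\\
\hline
\end{tabular}
\caption{Capacity (one minus the error) for any unit-norm target of the given Hermite degree, with i.i.d.\ $N(0,1)$ inputs. The values do not depend on $d$.}
\label{tab:1}
\end{table}

\section{Conclusions}
We have determined the largest saving in input power that a quantum reservoir can achieve over a Wiener architecture. It is an explicit constant for inputs with a Gaussian component, of order $\log d$ for independent inputs, and of order $\sqrt d$ in general. Linear layers with homodyne detection save nothing. A passive interferometer with photon counters already attains the largest order.

Future work -- The dependence on $\delta$ and on the local dimension $q$ has not been optimised. It would also be useful to find the advantage for Markov inputs, and to identify the reservoirs for which the readout \eqref{eq:w} can be evaluated efficiently.

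\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of Proposition \ref{prop:linear}}
The homodyne records are commuting linear combinations of the quadratures of the input field, the ancillas and the initial oscillators. The state is Gaussian. The records therefore have the same law as the same combinations of classical Gaussian variables with the symmetrised covariance. Among these variables, only $\sqrt g\,u+Z$ involves $u$, and the others are independent of $(u,Z)$. The output is thus a randomised function of $Y$, and its error is at least $R_W(g)$.

Conversely, integrating the direct homodyne current over each bin gives $Y$. Finite sums of translates of a squared-exponential kernel are uniformly dense in the continuous functions vanishing at infinity. They are therefore dense in $L^2$ of the law of $Y$. \hfill\qed

\paragraph{Proof of Lemma \ref{lem:kernel}}
Let $\rho=\int\ket u\bra u\,d\mu$ and $\rho_f=\int f(u)\ket u\bra u\,d\mu$. By clipping and dominated convergence, bounded outputs suffice in $R_Q$. If such a POVM has first moment $O$, its second moment is at least $O^2$, with equality for the spectral measure of $O$. Hence
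\begin{equation}\label{eq:var}
\|f\|^2-R_Q=\sup_O\big\{2\Tr\rho_fO-\Tr\rho O^2\big\},
\end{equation}
where $O$ is bounded and Hermitian.

The vectors $e_i=p_i^{-1/2}\int\phi_i(u)\ket u\,d\mu$ form an eigenbasis of $\rho$ on its support, and $\langle e_i|u\rangle=\sqrt{p_i}\,\phi_i(u)$. Since $\Tr\rho=1$, we have $\sum_ip_i\phi_i^2=1$ almost everywhere. The matrix of $\rho_f$ is $\sqrt{p_ip_j}f_{ij}$. Also
\[
\Tr\rho O^2\ge\sum_{i,j}\tfrac12(p_i+p_j)|O_{ij}|^2,
\]
with equality if $O$ is supported on finitely many $e_i$. Maximising entry by entry shows that \eqref{eq:var} is at most $\cC(f)$. Finite truncations of the maximiser approach this value.

The harmonic mean is at most the geometric mean, so $\cC\le\cB$. Bessel's inequality gives
\[
\sum_{i,j}\tfrac12(p_i+p_j)f_{ij}^2\le\sum_ip_i\int f^2\phi_i^2\,d\mu=\|f\|^2 .
\]
The product of the harmonic and arithmetic means is $p_ip_j$, so Cauchy--Schwarz gives the rest of \eqref{eq:sandwich}. Since $\cC(f)\le\|f\|^2$, it follows that $0\le K\le I$. Next, $\langle f,K1\rangle=\sum_ip_if_{ii}=\int f\,d\mu$, so $K1=1$. For a product measure the eigenvalues and eigenfunctions of \eqref{eq:overlap} are products. The bilinear form of $K$ then factorises on product functions, which proves the last claim. \hfill\qed

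\paragraph{Proof of Lemma \ref{lem:chaos}}
By translation we take $c=0$. First let $d=1$, and let $h_n$ be the orthonormal Hermite polynomials for $N(0,1)$. Mehler's formula states that, for complex $|z|<1$,
\[
\sum_nz^nh_n(x)h_n(y)=\frac{\exp\frac{2zxy-z^2(x^2+y^2)}{2(1-z^2)}}{\sqrt{1-z^2}} .
\]
Taking $z=\kappa$ shows that \eqref{eq:overlap} has eigenvalues $p_n=(1-\kappa)\kappa^n$ and eigenfunctions
\[
\phi_n(u)=\nu^{1/4}e^{-(\nu-1)u^2/(4\tau^2)}\,h_n(\sqrt\nu\,u/\tau).
\]
For real $t$, put $k_t(u,v)=\sum_np_n^{1/2+\iota t}\phi_n(u)\phi_n(v)$ and
\begin{align*}
\cB_t(f)&=\sum_{i,j}\sqrt{p_ip_j}\,(p_i/p_j)^{\iota t}f_{ij}^2\\
&=\iint f(u)f(v)\,|k_t(u,v)|^2\,d\mu(u)\,d\mu(v).
\end{align*}
The measure $|k_t|^2\mu\otimes\mu$ has both marginals equal to $\mu$, because $\sum_np_n\phi_n^2=1$. It is Gaussian, by Mehler's formula with $z=\kappa^{1/2+\iota t}$. To find its covariance, take $f(u)=u$. The Hermite recurrence gives $f_{n,n+1}^2=(n+1)\tau^2/\nu$, and $f_{ij}=0$ unless $|i-j|=1$. The covariance is therefore
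\[
\frac{\tau^2}{\nu}\,\frac{2\sqrt\kappa}{1-\kappa}\cos(t\log\kappa)=\tau^2r\cos(t\log\kappa).
\]
For general $d$, the corresponding measure is a product of $d$ such pairs. Hence
\begin{equation}\label{eq:Bt}
\cB_t(f)=\sum_k\big(r\cos(t\log\kappa)\big)^k\|f_k\|^2 .
\end{equation}
Setting $t=0$ gives $\cB$. The identity
\[
\frac{2\sqrt{p_ip_j}}{p_i+p_j}=\int_{-\infty}^\infty\frac{(p_i/p_j)^{\iota t}}{\cosh(\pi t)}\,dt
\]
then gives $\cC$. \hfill\qed

\paragraph{Proof of Theorem \ref{th:smooth}}
We have $g_\tau=1+1/r$ and $\tau^2=r^2/(1-r^2)$. By \eqref{eq:rg},
\begin{equation}\label{eq:threshold}
g\ge g_\tau\iff r_g^2\ge r .
\end{equation}

\textit{Part 1.} Consider a bounded scalar output $o$. Its mean $F(u)=\E[o\mid u]$ is bounded and continuous. Fix $c\in\R^d$, and write $\E_c$ for expectation when $u\sim N(c,\tau^2I_d)$. By Lemmas \ref{lem:kernel} and \ref{lem:chaos}, every $f$ satisfies $\E_c(o-f)^2\ge\|f\|^2-\cB(f)$, that is,
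\[
\E_c\,o^2\ge2\langle F,f\rangle-\sum_kr^k\|f_k\|^2 .
\]
Choose $f=\sum_{k\le m}r^{-k}F_k$ and let $m\to\infty$. This gives
\begin{equation}\label{eq:decay}
\sum_kr^{-k}\|F_k\|^2\le\E_c\,o^2 .
\end{equation}
Write $F(u)=\sum_\alpha a_\alpha h_\alpha((u-c)/\tau)$ with multi-indices $\alpha$, and define
\[
w_c(y)=\sum_\alpha r_g^{-|\alpha|}a_\alpha\,h_\alpha\!\left(\frac{y-c}{\sqrt{\tau^2+1/g}}\right).
\]
By \eqref{eq:threshold} and \eqref{eq:decay}, the series converges in $L^2$ and $\E_c\,w_c(Y)^2\le\E_c\,o^2$.

By construction, $\E[w_c(Y)\mid u]=F(u)$ for almost every $u$. The density of $N(u,I_d/g)$ with respect to $N(c,(\tau^2+1/g)I_d)$ is continuous in $u$ and bounded, locally uniformly in $u$. The conditional mean therefore exists for every $u$ and is continuous, so the identity holds everywhere.

We claim that $w_c$ does not depend on $c$. For two centres $c,c'$, the function $(w_c-w_{c'})(y)e^{-g|y|^2/2}$ has a two-sided Laplace transform that converges absolutely and vanishes on $\R^d$. Hence $w_c=w_{c'}$ almost everywhere. Call this function $w$. A $\tau$-smooth law is a mixture over $c$, so averaging gives $\E\,w(Y)^2\le\E\,o^2$.

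The map $o\mapsto w$ is linear. Applying the inequality to all linear combinations of the entries of $\mathbf o$ proves \eqref{eq:less}. Finally, \eqref{eq:same} gives $\E\,w(Y)f(u)=\E\,of(u)$. Thus $w$ has no larger error than $o$, and $R_W(g)\le R_Q$.

\textit{Part 2.} Let $f=h_k(u_d/\tau)$ with $k$ even, and measure only the last bin. Its average state is a squeezed thermal state, so the $e_n$ are squeezed number states. Measure in this basis and output $f_{nn}$ on outcome $n$. The error is $1-\sum_np_nf_{nn}^2$. The sum is the average of $\cB_t(f)$ over a period in $t$. By \eqref{eq:Bt}, it equals
\[
r^k2^{-k}\binom k{k/2}\ge\frac{r^k}{\sqrt{2k}} .
\]
If $g<g_\tau$, then $r_g^2<r$, and this exceeds $r_g^{2k}$ for large $k$. Comparing with \eqref{eq:RW} completes the proof. \hfill\qed

\paragraph{Two useful lemmas}
\begin{lemma}\label{lem:box}
Let $0<\ell\le1/2$, and let $\mu$ be a product of measures supported on intervals of length $2\ell$. Then $R_Q\ge(1-2\ell)\Var f$ for every $f\in L^2(\mu)$.
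\end{lemma}
\begin{proof}
Adding a constant to $f$ does not change $R_Q$, so assume $f$ is centred. First let $d=1$. For a bounded Hermitian $O$, put $F(u)=\bra uO\ket u$ and $V(u)=\|(O-F(u))\ket u\|^2$. Then
\begin{align*}
(F(u)-F(v))\langle u|v\rangle={}&\bra u(O-F(v))\ket v\\
&-\bra u(O-F(u))\ket v .
\end{align*}
The vector $(O-F(v))\ket v$ is orthogonal to $\ket v$. The first term thus has modulus at most $[(1-\langle u|v\rangle^2)V(v)]^{1/2}$. The second obeys the same bound with $V(u)$. On the support we have $\langle u|v\rangle^{-2}-1\le e^{\ell^2}-1\le2\ell^2$, so
\[
(F(u)-F(v))^2\le4\ell^2\big(V(u)+V(v)\big).
\]
Averaging over independent $u,v$ gives $\Var F\le4\ell^2\,\E V$. Therefore
\[
2\Tr\rho_fO-\Tr\rho O^2\le4\ell\|f\|\sqrt{\E V}-\E V\le4\ell^2\|f\|^2 .
\]
By \eqref{eq:var} and \eqref{eq:sandwich}, $\cB(f)\le2\ell\|f\|^2$.

For general $d$, each tensor factor of $K$ fixes the constants and has norm at most $2\ell\le1$ on their orthogonal complement. The same is then true of $K$. Hence $\cC(f)\le\cB(f)\le2\ell\|f\|^2$.
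\end{proof}

\begin{lemma}\label{lem:quantile}
Suppose that classical data give, for each operator $0\le O\le I$ and each input $u$, an estimate of the expectation of $O$ that is within $\delta/4$ except with probability $\varepsilon^2/136$. Then every reservoir with $|o|\le1$ admits a function $w$ of these data that satisfies \eqref{eq:pointwise}.
\end{lemma}
\begin{proof}
Put $\theta=\delta/4$. Choose a grid in $[-1,1]$ that contains $\pm1$, has spacing at most $\varepsilon/8$, and has at most $17/\varepsilon$ points. Let $\tilde o$ be the grid point nearest to $o$. Then $(\tilde o-c)^2\le(o-c)^2+\varepsilon/4$.

Fix $u$. For each grid point $t$, the probability $\Phi(t)=\Pr(\tilde o\le t)$ is the expectation of an operator between $0$ and $I$. Let $\hat\Phi(t)$ be its estimate, with $\hat\Phi(1)=1$. Let $Q(s)$ be the smallest grid point with $\Phi\ge s$, and define $\hat Q$ in the same way from $\hat\Phi$. Put
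\[
w=\frac1{1-2\theta}\int_\theta^{1-\theta}\hat Q(s)\,ds .
\]
Except with probability $\varepsilon/8$, all the estimates are within $\theta$. In that case $Q(s-\theta)\le\hat Q(s)\le Q(s+\theta)$ for $\theta<s<1-\theta$, and so
\[
(\hat Q(s)-c)^2\le(Q(s+\theta)-c)_+^2+(c-Q(s-\theta))_+^2 .
\]
By Jensen's inequality,
\[
(w-c)^2\le\frac{\E(\tilde o-c)^2}{1-2\theta}\le(1+\delta)\,\E(o-c)^2+\frac\varepsilon2 .
\]
The exceptional event contributes at most $4\cdot\varepsilon/8$ to the mean squared error.
\end{proof}

\paragraph{Proof of Theorem \ref{th:ind}}
\textit{Upper bound.} Put $\ell=\delta/4$. Let $\tilde Z$ have independent standard Gaussian coordinates conditioned on $|\tilde Z_i|\le\ell\sqrt g$. Couple it to $Z$ so that $\Pr(\tilde Z\ne Z)\le de^{-g\ell^2/2}$, and put $\tilde Y=u+\tilde Z/\sqrt g$.

Given $\tilde Y$, the inputs are independent and lie in intervals of length $2\ell$. The output of a reservoir is independent of $\tilde Y$ given $u$. Applying Lemma \ref{lem:box} to each conditional law gives
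\[
R_Q\ge(1-2\ell)\,\E\Var(f\mid\tilde Y).
\]
Now apply to $Y$ the readout $y\mapsto\E[f\mid\tilde Y=y]$, in a version bounded by one everywhere. We obtain
\[
R_W(g)\le\frac{R_Q}{1-\delta/2}+4d\,e^{-g\delta^2/32},
\]
which implies \eqref{eq:match} at the stated gain.

\textit{Lower bound.} Suppose that an event has prior probability $\pi_0\le1/2$. Let $L$ be the likelihood ratio of the data under the event against its complement, and let $\E_0$ denote expectation under the complement. The posterior probability $\pi$ satisfies
\begin{equation}\label{eq:second}
\E\,\pi^2=\E_0\frac{\pi_0^2L^2}{1-\pi_0+\pi_0L}\le2\pi_0^2\,\E_0L^2 .
\end{equation}
Put $\eta=2\varepsilon$. Let the $u_i$ be independent, equal to $4$ with probability $\eta/d$ and to $0$ otherwise. Let $f$ be the indicator of $u\ne0$. Reporting whether any photon was counted gives $R_Q\le\eta e^{-4}\le\eta/50$. So \eqref{eq:match} requires $R_W(g)\le0.54\,\eta$.

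Let $\pi_i=\Pr(u_i=4\mid Y_i)$. These variables are independent, and $\E[f\mid Y]\le\sum_i\pi_i$. For one bin, $\E_0L^2=e^{16g}$. Since $\E f\ge\eta-\eta^2/2$, inequality \eqref{eq:second} gives
\[
R_W(g)\ge\eta-\tfrac32\eta^2-2\eta^2e^{16g}/d .
\]
As $\eta\le0.02$, this forces $e^{16g}\ge d/(10\varepsilon)\ge\sqrt{d/\varepsilon}$. \hfill\qed

\paragraph{Proof of Lemma \ref{lem:volterra}}
Conjugating $O$ by a displacement reduces the claim to $u=0$. Let $O_{mn}$ be the block of $O$ from the $n$-photon sector to the $m$-photon sector, extended by zero outside the symmetric tensors. For real $h$,
\[
\ket h=e^{-|h|^2/8}\bigoplus_m\frac{(h/2)^{\otimes m}}{\sqrt{m!}} ,
\]
and hence
\[
F(h)=\sum_{l,m,n}\frac{(-1)^l\,(h^{\otimes(l+m)})^\top\big(I_d^{\otimes l}\otimes O_{mn}\big)h^{\otimes(l+n)}}{2^{2l+m+n}\,l!\sqrt{m!\,n!}} .
\]
The term with indices $(l,m,n)$ has degree $k=2l+m+n$. Its matrix $I_d^{\otimes l}\otimes O_{mn}$ is a contraction of rank at most $d^{\,l+\min(m,n)}\le d^{k/2}$. As a $k$-linear form it therefore has norm at most one, and its Euclidean norm is at most $d^{k/4}$. Symmetrisation increases neither norm.

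There are at most $2^k$ triples of degree $k$. By Cauchy--Schwarz and the multinomial theorem,
\[
\sum_{2l+m+n=k}\frac{2^{-k}}{\sqrt{l!\,l!\,m!\,n!}}\le2^{-k}\sqrt{\frac{2^k4^k}{k!}}=\frac{2^{k/2}}{\sqrt{k!}} .
\]
This proves \eqref{eq:inj} and \eqref{eq:HS}, and shows that the series converges absolutely on $\mathbb C^d$. The tensors are real because $F$ is real on $\R^d$. For $k=1$ there are two terms, each with coefficient $1/2$ and rank at most one, so $\|T_1\|_2\le1$. \hfill\qed

\paragraph{Proof of Proposition \ref{prop:emul}}
By \eqref{eq:inj} and Cauchy--Schwarz, $\sum_k|T_k(h,\dots,h)|\le\sqrt2\,e^{2|h|^2}$. For $g>4$, the expectation \eqref{eq:w} therefore exists and can be taken term by term. With the Hermite tensors $H_k(z)=\E(z+\iota Z')^{\otimes k}$, we get
\begin{equation}\label{eq:wexp}
w(u+z/\sqrt g)=F(u)+\sum_{k\ge1}g^{-k/2}\langle T_k,H_k(z)\rangle
\end{equation}
for every $z\in\R^d$. Hermite tensors of different orders are orthogonal, and $\E\langle T,H_k(Z)\rangle^2=k!\,\|T\|_2^2$ for symmetric $T$ \cite{janson}.

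\textit{Part 1.} By Lemma \ref{lem:volterra}, the series converges in $L^2$ at $z=Z$. It has mean $F(u)$ and variance at most
\[
\frac1g+\sum_{k\ge2}\Big(\frac{2\sqrt d}g\Big)^k\le\frac1g+\frac{7d}{g^2} .
\]

\textit{Part 2.} Put $\Omega=\sqrt{\zeta(2d+\zeta)}$ and
\begin{align*}
S_{kj}(z)&=\sup_{|v|\le\sqrt\zeta}\big|\langle T_k,v^{\otimes j}\otimes H_{k-j}(z)\rangle\big|,\\
S(z)&=\sum_{k\ge1}g^{-k/2}\sum_{j=0}^k\binom kjS_{kj}(z).
\end{align*}
We claim that $\E S_{kj}(Z)\le(2\Omega)^{k/2}$. Write $m=k-j$.

Suppose that $j\le k/2$. Contracting $T_k$ with $H_m(Z)$ leaves a tensor of order $j$ whose mean squared norm is $m!\,\|T_k\|_2^2$. By \eqref{eq:HS} and $\zeta\ge1$,
\[
\E S_{kj}\le\zeta^{j/2}2^{k/2}d^{k/4}\le(2\Omega)^{k/2}.
\]
Suppose instead that $j>k/2$. We have
\[
\E|Z+\iota Z'|^{2m}=2^md(d+1)\cdots(d+m-1)\le(2d)^mm! .
\]
The definition of $H_m$ and \eqref{eq:inj} then give
\[
\E S_{kj}\le2^{k/2}(2d\zeta)^{m/2}\zeta^{(j-m)/2}\le(2\Omega)^{k/2},
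\]
because $2d\zeta\le\Omega^2$ and $\zeta\le\Omega$. This proves the claim.

It follows that $\E S(Z)\le\sum_{k\ge1}(8\Omega/g)^{k/2}\le\theta/3$. The set $A=\{S\le\theta\}$ thus has Gaussian measure at least $1/2$. By the Gaussian isoperimetric inequality \cite{borell}, the open $t$-neighbourhood of such a set has measure at least $1-e^{-t^2/2}$. So, except with probability $e^{-\zeta/2}$, we can write $Z=z+v$ with $z\in A$ and $|v|\le\sqrt\zeta$. Expanding $H_k(z+v)$ binomially in \eqref{eq:wexp} gives $|w(Y)-F(u)|\le S(z)\le\theta$. \hfill\qed

\paragraph{Proof of Theorem \ref{th:all}}
\textit{Upper bound.} Use Proposition \ref{prop:emul} with $\theta=\delta/4$ and $\zeta=2\log(136/\varepsilon^2)\le7\Lambda$. Then $\sqrt{\zeta(2d+\zeta)}\le7(\sqrt{d\Lambda}+\Lambda)$, so its hypothesis holds with $C_0=128\cdot16\cdot7$. Lemma \ref{lem:quantile} gives \eqref{eq:pointwise}. When $|f|\le1$, clipping $o$ to $[-1,1]$ cannot increase the error. Taking $c=f(u)$ and averaging gives \eqref{eq:match}.

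\textit{Lower bound.} Put $\eta=2\varepsilon$. With probability $\eta$ let $u$ be uniform on $\{\pm4/\sqrt d\}^d$, and otherwise let $u=0$. Let $f$ be the indicator of $u\ne0$. Photon counting again gives $R_Q\le\eta/50$, so \eqref{eq:match} requires $R_W(g)\le0.54\,\eta$. By \eqref{eq:second}, $R_W(g)\ge\eta-2\eta^2\E_0L^2$. This forces $\E_0L^2\ge1/(10\varepsilon)\ge e^{\Lambda/2}$.

For independent uniform $u,u'$ in $\{\pm4/\sqrt d\}^d$,
\[
\E_0L^2=\E\,e^{g\,u\cdot u'}=\cosh^d(16g/d)\le e^{\min(128g^2/d,\,16g)} .
\]
Hence $16g\ge\sqrt{d\Lambda}$ and $32g\ge\Lambda$. Adding these proves the bound. \hfill\qed

\paragraph{Proof of Corollary \ref{co:shots}}
The stated gain satisfies $g\ge5\sqrt d$ and $g(g-N)\ge7dN$. The latter is equivalent to $1/g+7d/g^2\le1/N$. \hfill\qed

\paragraph{Proof of Theorem \ref{th:memory}}
Interfere bins $2j-1$ and $2j$. All the light leaves through the port labelled by $s$, and the total count is Poisson with mean $n$. Output the label of a port that clicks, or zero if neither does. The error is $e^{-n}$.

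For the lower bound put $\gamma=gb^2=4gn/d$. We may assume $\gamma\le1$. The outcome laws of any measurement on $\ket{\pm\sqrt g\,b}$ can be written as $(1\pm\alpha(y))\,m(dy)$, with $m$ a probability measure. Their Bhattacharyya coefficient is at least the overlap of the states:
\[
\int\sqrt{1-\alpha^2}\,dm\ge e^{-\gamma/2}.
\]
By Jensen's inequality, $\int\alpha^2dm\le1-e^{-\gamma}\le\gamma$.

Condition on $s$ and on the outcomes before pair $j$. The sign $x_j$ is still uniform. Averaging over it, the two outcomes of the pair have the law
\[
\big(1+s\,\alpha(y)\alpha_y(y')\big)\,m(dy)\,m_y(dy'),
\]
where $(\alpha_y,m_y)$ describes the second measurement, chosen after seeing $y$. The Bhattacharyya coefficient of the laws for $s=\pm1$ is
\[
\iint\sqrt{1-\alpha^2\alpha_y^2}\;dm_y\,dm\ge1-\gamma^2 .
\]
By induction over the pairs, the coefficient of the complete records is at least $(1-\gamma^2)^{d/2}$. It equals $\E\sqrt{1-\hat s^2}$, where $\hat s$ is the posterior mean of $s$. The error is therefore at least
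\[
\E(1-\hat s^2)\ge(1-\gamma^2)^d\ge1-d\gamma^2 .
\]
\hfill\qed

\paragraph{Proof of Theorem \ref{th:qudit}}
\textit{One bin.} Let $\sigma=\ket\psi\bra\psi$ be pure. On the symmetric subspace, measure the POVM $\binom{M+q-1}M(\ket\varphi\bra\varphi)^{\otimes M}d\varphi$, where $d\varphi$ is the uniform law on unit vectors. Up to a phase, the outcome is $\varphi=\sqrt{1-t}\,\psi+\sqrt t\,\chi$. Here $t\sim\text{Beta}(q-1,M+1)$, and $\chi$ is an independent uniform unit vector orthogonal to $\psi$. The Beta moments give $\E\ket\varphi\bra\varphi=(M\sigma+I)/(M+q)$ and $\E t^2\le q^2/M^2$. Thus
\[
\hat\sigma=\big((M+q)\ket\varphi\bra\varphi-I\big)/M
\]
has mean $\sigma$. Its error is
\begin{equation}\label{eq:split}
\hat\sigma-\sigma=\ket\xi\bra\psi+\ket\psi\bra\xi+D,
\end{equation}
where $\xi=\sqrt{t(1-t)}\,\chi$ and
\[
D=t\,(\ket\chi\bra\chi-\sigma)+(q\ket\varphi\bra\varphi-I)/M .
\]
The trace norm of $D$ is at most $2t+2q/M$. With $a=4q/M$, we obtain
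\[
\E|\xi|^2\le a,\quad\E\ket\xi\bra\xi\le a(I-\sigma),\quad\E\|D\|_1^2\le a^2 .
\]

\textit{All bins.} The estimate $X=\Tr(O\,\hat\sigma_1\otimes\dots\otimes\hat\sigma_d)$ is unbiased by independence. Expand it according to the set of bins in which $\hat\sigma_i-\sigma_i$ replaces $\sigma_i$. Terms belonging to different sets are uncorrelated. Split each set into disjoint parts $A,B,C$, which carry the three terms of \eqref{eq:split}, and call the resulting term $X_{ABC}$. By Cauchy--Schwarz,
\[
\Var X\le\sum_{A\cup B\cup C\ne\emptyset}3^{|A|+|B|+|C|}\,\E|X_{ABC}|^2 .
\]
We can write $X_{ABC}=\bra{\Xi_B}O_C\ket{\Xi_A}$. The operator $O_C=\Tr_C(O\bigotimes_{i\in C}D_i)$ acts on the bins outside $C$ and has norm at most $\prod_{i\in C}\|D_i\|_1$. The vector $\Xi_A$ has factor $\xi_i$ for $i\in A$ and $\psi_i$ in the other bins outside $C$, and likewise for $\Xi_B$. These three objects are independent.

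Write $\alpha,\beta,\gamma$ for the sizes of $A,B,C$. For fixed $C$, the projectors $\bigotimes_{i\in B}(I-\sigma_i)\otimes\bigotimes_{i\notin B\cup C}\sigma_i$ are mutually orthogonal. Hence $\sum_{|B|=\beta}\E\ket{\Xi_B}\bra{\Xi_B}\le a^\beta I$. For fixed $A$ and $C$, this gives
\[
\sum_{|B|=\beta}\E|X_{ABC}|^2\le a^{\alpha+\beta+2\gamma}.
\]
If $\alpha\le\beta$, we sum this over the at most $d^{\alpha+\gamma}$ choices of $A$ and $C$. Otherwise we exchange the roles of $A$ and $B$. In both cases the counting factor is at most $d^{(\alpha+\beta)/2+\gamma}$. With $x=3a\sqrt d\le1/8$,
\[
\Var X\le\frac1{(1-x)^2(1-x^2/3)}-1\le4x=\frac{48\,q\sqrt d}M .
\]

\textit{Mixed states.} For each $M$ and $q$ there is a channel that maps $\sigma^{\otimes M}$, for every $\sigma$, to the average of $(\ket\Psi\bra\Psi)^{\otimes M}$ over uniformly random purifications $\Psi\in\mathbb C^q\otimes\mathbb C^q$ of $\sigma$ \cite{twz,pstw}. Apply it in each bin, and use the pure-state estimate for $O\otimes I$. Conditionally on the purifications, the mean is the required expectation, and the variance bound holds with $q^2$ in place of $q$. Both facts then hold unconditionally.

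\textit{Errors.} By Chebyshev's inequality, a constant times $\delta^{-2}q_*\sqrt d$ shots give accuracy $\delta/4$ with probability $3/4$. The median of a constant times $\Lambda$ independent repetitions fails with probability at most $\varepsilon^2/136$, by Hoeffding's inequality. Lemma \ref{lem:quantile} now applies.

\textit{Converse.} Use the task \eqref{eq:pairs}, and encode the sign $\pm$ as $\sqrt{1-\eta}\,\ket0\pm\sqrt\eta\,\ket1$ with $\eta=n/d$. Store the first qubit of each pair. Measure the pair in the basis $\ket{00}$, $\ket{11}$, $(\ket{10}\pm\ket{01})/\sqrt2$. The outcome with sign $s$ has probability $2\eta(1-\eta)\ge\eta$, and the opposite sign never occurs. Reporting the observed sign, or zero if there is none, gives error at most $(1-\eta)^{d/2}\le e^{-n/2}$.

For $M$ copies, the squared overlap of the two encoding states is $(1-2\eta)^{2M}\ge1-4M\eta$. The lower bound in the proof of Theorem \ref{th:memory} therefore applies with $\gamma=4Mn/d$. \hfill\qed

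\end{document}
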